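\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\hh}{\mathsf{H}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\re}{Re}

\title{Does More Momentum Help in Stochastic Optimization?\\ Sharp Sample Complexity with Arbitrary Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On quadratic problems with persistent noise, Stochastic Heavy Ball (SHB) and Nesterov's Accelerated Stochastic Gradient (ASG) are known to need order $\epsilon^{-1}\log(1/\epsilon)$ samples to reach mean squared error $\epsilon$, just like constant step-size SGD. We determine the best sample complexity over \emph{all} linear methods with time-invariant scalar coefficients, allowing unlimited memory and any tuning. Its order depends only on the number of distinct eigenvalues of the driving matrix. It is $\epsilon^{-1}$ for one eigenvalue, $\epsilon^{-1}\log(1/\epsilon)/\log\log(1/\epsilon)$ for two, and $\epsilon^{-1}\log(1/\epsilon)$ for three or more. In the last case, no amount of memory improves the order of SGD. For symmetric matrices we also identify the leading constants. SHB and ASG save exactly a factor of two over SGD. Unlimited memory saves at least another factor of two, and its constant is given by a variational formula.
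\end{abstract}

\section{Introduction}

The Heavy Ball method \citep{polyak} and Nesterov's method \citep{nesterov} accelerate gradient descent by remembering one past iterate. With noisy gradients, the benefit is harder to judge, since a method that forgets its starting point faster also tends to amplify the noise. Sample complexity accounts for both effects. It counts the iterations after which the mean squared error stays below $\epsilon$.

Several works show that the benefit is limited. \citet{yuan} reduce momentum to rescaled Stochastic Gradient Descent (SGD) for small step-sizes, and \citet{kidambi} give regression instances on which it does not accelerate. \citet{ganesh} treat every quadratic problem whose noise covariance is at least $KI$. Their main theorem gives the lower bound $\frac{K}{64\epsilon\lambda_{\min}^2}\log\frac{\|x_0-x^*\|^2}{\epsilon}$ for a two-step family that contains SHB and ASG, and SGD attains this order. For two-step methods, \citet{vanscoy} and \citet{mohammadi} study the related trade-off between convergence rate and steady-state variance.

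Longer memory is understood when there is no noise. Over an interval of curvatures, no time-invariant method has a better worst-case rate than Heavy Ball \citep{sarlette,wu}. With mini-batch noise and infinite power-law spectra, however, more general memory can help \citep{yv,yarotsky}. Appendix~\ref{app:compare} discusses the closest works.

\textbf{Research Gap:} The lower bounds for persistent noise cited above rest on the roots of a quadratic polynomial. They leave open whether more momentum terms, possibly a number growing with $1/\epsilon$, can beat SGD. Statistical lower bounds cannot decide this, because they lack the factor $\log(1/\epsilon)$. The bound of \citet{ganesh} also requires a diagonalizable matrix with real spectrum, and it does not give the leading constant.

\textbf{Key Contribution:} We find the optimal order of the sample complexity over all time-invariant linear methods, for every matrix whose eigenvalues have positive real parts (Theorems~\ref{thm:lower} and~\ref{thm:upper}). Three distinct eigenvalues suffice to make SGD order-optimal, and two do not. For symmetric matrices we find the leading constant, both for the two-step family (Theorem~\ref{thm:two}) and for unlimited memory (Theorem~\ref{thm:exact}). The main new step shows that a small error over a finite time window forces a certain polynomial to omit one value for each additional eigenvalue. Schottky's theorem then gives a bound that does not depend on the memory.

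\section{Main Results}

Let $A\in\mathbb{R}^{d\times d}$, $b\in\mathbb{R}^d$ and $x^*=A^{-1}b$. A \emph{stationary method} is specified by an arbitrary real sequence $(h_k)_{k\ge1}$ and runs
\begin{equation}\label{eq:method}
x_n=x_0+\sum_{k=1}^n h_k\,g_{n-k},\qquad g_n=b-Ax_n+M_{n+1},
\end{equation}
where $M_{n+1}$ is noise. We impose no sign, growth or stability condition on $(h_k)$. The query points of any method with constant scalar coefficients and any number of momentum buffers, started at rest, have this form.

The two-step family of \citet{ganesh}, called LSA-M, is
\begin{equation}\label{eq:lsam}
x_{n+1}=x_n+\alpha(b-Ay_n+M_{n+1})+\eta(x_n-x_{n-1}),\qquad y_n=x_n+\eta\beta(x_n-x_{n-1}),
\end{equation}
with $\alpha>0$ and $\beta,\eta\in[0,1]$. We start it with $x_{-1}=x_0$. The choices $\eta=0$, $\beta=0$ and $\beta=1$ give SGD, SHB and ASG. The sequence $(y_n)$ obeys \eqref{eq:method} with $h_k=\alpha(1+\eta+\dots+\eta^{k-1}+\beta\eta^k)$.

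Write $\tx_n=x_n-x^*$. Let $\lambda_1,\dots,\lambda_q$ be the \emph{distinct} eigenvalues of $A$, with $\lambda_1$ of least modulus.

\begin{assumption}[Driving matrix]\label{A1}
$\re\lambda_j>0$ for all $j$.
\end{assumption}

\begin{assumption}[Noise]\label{A2}
$(M_n)$ is a square-integrable martingale difference sequence for a filtration $(\cF_n)$. Each result uses one of the following conditions, almost surely for all $n$:
\begin{itemize}
\item[(a)] $\bE[M_{n+1}M_{n+1}^T|\cF_n]\succeq KI$, where $K>0$;
\item[(b)] $\bE[\|M_{n+1}\|^2|\cF_n]\le K'(1+\|\tx_n\|^2)$;
\item[(c)] $\bE[M_{n+1}M_{n+1}^T|\cF_n]=\Sigma$, where $\Sigma\succ0$.
\end{itemize}
\end{assumption}

\begin{assumption}[Starting point]\label{A3}
For each $j$ there is a unit vector $w_j\in\mathbb{C}^d$ with $w_j^\hh A=\lambda_jw_j^\hh$ and $w_j^\hh\tx_0\ne0$. We put $\Lambda=\min_j|w_j^\hh\tx_0|^2$.
\end{assumption}

Assumption~\ref{A1} allows complex eigenvalues and Jordan blocks. Conditions (a) and (b) are those of \citet{ganesh}, and (c) implies both. The point $x_0$ is deterministic throughout, and Assumption~\ref{A3} holds for almost every $x_0$.

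\begin{definition}[Sample complexity]
The sample complexity of a method is the least $N$ such that $\bE\|\tx_n\|^2\le\epsilon$ for all $n\ge N$. Its minimum over all stationary methods is $N_\infty(\epsilon)$. Its minima over the parameters of LSA-M, SGD, SHB and ASG are $N_{\rm M}(\epsilon)$, $N_{\rm SGD}(\epsilon)$, $N_{\rm SHB}(\epsilon)$ and $N_{\rm ASG}(\epsilon)$.
\end{definition}

The parameters may thus depend on $\epsilon$ and on the whole problem instance. Asymptotic notation refers to $\epsilon\to0$ with the instance fixed. Define
\[
\Phi_1(t)=1,\qquad \Phi_2(t)=\frac{t}{\log t},\qquad \Phi_q(t)=t\quad(q\ge3).
\]

\begin{theorem}[Lower bound for arbitrary memory]\label{thm:lower}
Suppose Assumptions~\ref{A1}, \ref{A2}(a) and \ref{A3} hold. There is $c>0$, depending only on the ratios $\lambda_j/\lambda_1$, with the following property. For every $\epsilon\le c\Lambda$, every stationary method and every positive integer
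\[
N\le c\,\frac{K}{\epsilon|\lambda_1|^2}\,\Phi_q\Big(\log\frac{\Lambda}{\epsilon}\Big),
\]
we have $\bE\|\tx_n\|^2>\epsilon$ for some $n\in[N,2N)$. If $q\ge3$, then $c$ can be chosen from any two of the ratios with $j\neq1$.
\end{theorem}

\begin{theorem}[Matching upper bound]\label{thm:upper}
Under Assumptions~\ref{A1} and \ref{A2}(b),
\[
N_\infty(\epsilon)=O\Big(\frac1\epsilon\,\Phi_q\Big(\log\frac1\epsilon\Big)\Big)
\qquad\text{and}\qquad
N_{\rm SGD}(\epsilon)=O\Big(\frac1\epsilon\log\frac1\epsilon\Big).
\]
\end{theorem}

\begin{remark}
Together, the two theorems give $N_\infty(\epsilon)=\Theta(\epsilon^{-1}\Phi_q(\log(1/\epsilon)))$, with no hidden logarithms. For $q\ge3$, SGD attains this order.
\end{remark}

\begin{remark}
The constant $c$ cannot be absolute. With i.i.d.\ noise, the errors in a finite window depend continuously on $A$. The method that is optimal for $A=I$ therefore performs almost as well, within that window, for a diagonal matrix with three eigenvalues close enough to $1$.
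\end{remark}

We turn to leading constants. For symmetric $A$, let $\Pi_j$ be the orthogonal projection onto the eigenspace of $\lambda_j$, and put
\[
\sigma_j^2=\Tr(\Pi_j\Sigma),\qquad \nu=\frac{\Tr(A^{-1}\Sigma)}{\lambda_1}=\sum_{j=1}^q\frac{\sigma_j^2}{\lambda_1\lambda_j}.
\]

\begin{theorem}[Leading constant for two-step methods]\label{thm:two}
Suppose Assumptions~\ref{A1} and \ref{A3} hold.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{A2}(a), every real eigenvalue $\lambda$ of $A$ gives
\[
N_{\rm M}(\epsilon)\ge(1-o(1))\frac{K}{8\epsilon\lambda^2}\log\frac1\epsilon .
\]
\item[(ii)] If $A$ is symmetric and Assumption~\ref{A2}(c) holds, then
\[
N_{\rm SGD}(\epsilon)\sim\frac{\nu}{4\epsilon}\log\frac1\epsilon,\qquad
N_{\rm M}(\epsilon)\sim N_{\rm SHB}(\epsilon)\sim N_{\rm ASG}(\epsilon)\sim\frac{\nu}{8\epsilon}\log\frac1\epsilon .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
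Part (i) replaces the constant $1/64$ of \citet{ganesh} by $1/8$, which is optimal by part (ii) with $d=1$. For a real spectrum with $q\le2$, part (i) and Theorem~\ref{thm:upper} show that long memory beats all of LSA-M by an unbounded factor.
\end{remark}

Call a real rational function $G$ \emph{admissible} if $G(\infty)=0$, $G$ has a pole at $0$, and none of the functions $1+\lambda_jG$ has a zero in $\{\re s\ge-1\}$. Define
\begin{equation}\label{eq:J}
J(G)=\sum_{j=1}^q\frac{\sigma_j^2}{2\pi}\int_{\mathbb{R}}\Big|\frac{G(\iu\omega)}{1+\lambda_jG(\iu\omega)}\Big|^2d\omega,
\qquad \Gamma=\inf_{G\text{ admissible}}J(G).
\end{equation}
In words, $\Gamma$ is the infimal steady-state error among continuous-time methods that converge faster than $e^{-t}$.

\begin{theorem}[Leading constant for arbitrary memory]\label{thm:exact}
Let $A$ be symmetric with $q\ge3$, and suppose Assumptions~\ref{A1}, \ref{A2}(c) and \ref{A3} hold. Then $0<\Gamma\le\nu/4$ and
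\[
N_\infty(\epsilon)\sim\frac{\Gamma}{4\epsilon}\log\frac1\epsilon .
\]
\end{theorem}

\begin{remark}
A calculation based on convergence rate and steady-state variance would predict the constant $\Gamma/2$. The true constant is half of that. The gain comes from a small delayed term that cancels the leading part of the bias. In particular, $N_\infty\le(\frac12+o(1))N_{\rm SHB}$.
\end{remark}

\begin{remark}
The error in \eqref{eq:method} is measured at the query points. Decreasing step-sizes, matrix preconditioners and a separately averaged output \citep{pj} are outside the class, and each can remove the logarithm. For $q\ge3$, Theorem~\ref{thm:lower} says that momentum cannot substitute for them.
\end{remark}

\section{Proof Outline}

We derive Theorem~\ref{thm:lower} here from one lemma, which is proved in Appendix~\ref{app:lemma}. We then summarize the other proofs, which are given in full in Appendices~\ref{app:upper}--\ref{app:exact}. The letter $C$ denotes constants that may change from line to line.

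\subsection{Proof of Theorem~\ref{thm:lower}}

Consider the formal power series $H(z)=\sum_{k\ge1}h_kz^k$ and $R(z)=(I+H(z)A)^{-1}=\sum_{k\ge0}R_kz^k$. Taking generating functions in \eqref{eq:method} and using $HR=A^{-1}(I-R)$ gives
\begin{equation}\label{eq:decomp}
\tx_n=(R_0+\dots+R_n)\tx_0-A^{-1}\sum_{k=1}^nR_kM_{n-k+1}.
\end{equation}
For each eigenvalue, write
\[
S_j(z)=\frac{1}{1+\lambda_jH(z)}=1-\sum_{k\ge1}t_{j,k}z^k,\qquad e_{j,n}=1-\sum_{k=1}^nt_{j,k}.
\]
Apply $w_j^\hh$ to \eqref{eq:decomp}. Martingale differences are orthogonal, so Assumption~\ref{A2}(a) gives
\begin{equation}\label{eq:bv}
\bE\|\tx_n\|^2\ge\Lambda|e_{j,n}|^2+\frac{K}{|\lambda_j|^2}\sum_{k=1}^n|t_{j,k}|^2 .
\end{equation}

Suppose that $\bE\|\tx_n\|^2\le\epsilon$ for all $n\in[N,2N)$, and set
\[
\delta=\sqrt{\epsilon/\Lambda},\qquad \ell=\log(1/\delta),\qquad B=N\epsilon|\lambda_1|^2/K .
\]
It suffices to show that $B\ge c'\Phi_q(\ell)$ whenever $\ell\ge\ell_0$, where $c'>0$ and $\ell_0$ depend only on the eigenvalue ratios used. Define
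\[
p_j(z)=\sum_{k=1}^Nt_{j,k}z^k+e_{j,N}z^N,\qquad f_j(s)=p_j(e^{-s/N}),\qquad u_{ij}=1+\Big(\frac{\lambda_j}{\lambda_i}-1\Big)f_i .
\]

\begin{lemma}\label{lem:key}
The entire functions $f_j$ satisfy $f_j(0)=1$ and
\begin{align}
|f_j(s)|&\le\big(\delta+|\lambda_j/\lambda_1|\sqrt B\big)e^{|s|}&&(s\in\mathbb{C}),\label{eq:growth}\\
|f_j(s)|&\le\delta+|\lambda_j/\lambda_1|\sqrt{B/(2\re s)}&&(\re s>0),\label{eq:decay}\\
|u_{ij}(s)u_{ji}(s)-1|&\le C\delta(1+\sqrt B)\,|s|\,e^{2\max(0,-\re s)}&&(s\in\mathbb{C}),\label{eq:unit}
\end{align}
where $C$ depends only on $\lambda_i/\lambda_1$ and $\lambda_j/\lambda_1$.
\end{lemma}

We may assume $B\le\ell$, as otherwise we are done. For large $\ell$, the right side of \eqref{eq:unit} is then less than $1$ on $|s|\le\ell/3$. Hence
\begin{equation}\label{eq:omit}
u_{1j}\text{ has no zero in the disc }|s|\le\ell/3 .
\end{equation}

\textbf{Case 1: $q=1$.} Taking $s=0$ in \eqref{eq:growth} gives $\sqrt B\ge1-\delta$.

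\textbf{Case 2: $q\ge3$.} We use Schottky's theorem: given distinct $a_2,a_3\in\mathbb{C}$, there is $C_0$ such that every holomorphic $F$ on the unit disc that omits $a_2,a_3$ and has $F(0)=1$ satisfies $|F(\zeta)|\le C_0$ for $|\zeta|\le1/2$.

Let $\lambda_2,\lambda_3$ be any two eigenvalues other than $\lambda_1$. By \eqref{eq:omit}, $F(\zeta)=f_1(\ell\zeta/3)$ omits the distinct values $a_j=(1-\lambda_j/\lambda_1)^{-1}$, $j=2,3$. Schottky's theorem and the Schwarz lemma give
\[
|f_1(s)-1|\le6(C_0+1)|s|/\ell\qquad(|s|\le\ell/6).
\]
Thus $|f_1(s_0)|\ge1/2$ at $s_0=\ell/(12(C_0+1))$. Once $\delta\le1/4$, \eqref{eq:decay} yields $B\ge s_0/8$, as required.

\textbf{Case 3: $q=2$.} Let $\Log$ be the principal logarithm, and put
\[
\kappa=\lambda_2/\lambda_1,\qquad u=u_{12},\qquad m=\min(1,|\Log\kappa|),\qquad s_0=128|\kappa-1|^2B/m^2 .
\]
For large $\ell$, \eqref{eq:decay} gives $|u-1|\le m/8$ on $\{\re s\ge s_0\}$, so $|\Log u|\le m/4$ there. If $s_0\ge\ell/12$, we are done.

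Otherwise, by \eqref{eq:omit}, $u$ has a holomorphic logarithm $\phi$ on the disc $|s-s_0|\le\ell/4$ that equals $\Log u$ on its right half. By \eqref{eq:growth}, $\re\phi\le\ell$ on this disc for large $\ell$. The Borel--Carath\'eodory inequality then gives
\[
|\phi(s)|\le2\ell+3|\phi(s_0)|\le3\ell\qquad(|s-s_0|\le\ell/8).
\]
The left half of this smaller disc contains $0$. We have $|\phi|\le m/4$ on its diameter and $|\phi|\le3\ell$ on its arc. The harmonic measure of the arc, seen from $0$, is
\[
\omega=\frac4\pi\arctan\frac{8s_0}{\ell}\le\frac{11s_0}{\ell}.
\]
Since $e^{\phi(0)}=\kappa$, we have $|\phi(0)|\ge m$. Subharmonicity of $\log|\phi|$ therefore gives $m\le(m/4)^{1-\omega}(3\ell)^\omega$, that is, $\omega\ge\log4/\log(12\ell/m)$. So $s_0$, and hence $B$, is at least a constant times $\ell/\log\ell$. \qed

\subsection{Proof Outline for Theorems~\ref{thm:upper}--\ref{thm:exact}}

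The long-memory constructions use the moving average
\begin{equation}\label{eq:W}
W(z)=\frac{z+z^2+\dots+z^\tau}{\tau},
\end{equation}
where the integer $\tau$ is of order $1/\epsilon$. For $q=1$ we choose $H$ so that $S_1=1-W$. For $q=2$, the ratio $S_1/S_2$ must have neither zeros nor poles, so we make it the exponential of a multiple of $W$. Its factorially decaying tail saves the factor $\log\log(1/\epsilon)$.

Theorem~\ref{thm:two} combines the variance formula for a two-step recursion with a lower bound on the bias that remains valid when the bias oscillates.

For the lower bound in Theorem~\ref{thm:exact}, we rescale the functions of Lemma~\ref{lem:key} and pass to a limit, which produces a competitor in \eqref{eq:J}. For the upper bound, we discretize an admissible $G$ and add a delayed correction. This squares the size of the bias and leaves the variance asymptotically unchanged.

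\section{Concluding Remarks}

Once the driving matrix has three distinct eigenvalues, the sample complexity $\epsilon^{-1}\log(1/\epsilon)$ is unavoidable for every stationary method, whatever its memory. Momentum does improve the constant. For symmetric problems the constants are $\nu/4$ for SGD, $\nu/8$ for SHB and ASG, and $\Gamma/4\le\nu/16$ for unlimited memory. We do not have a closed form for $\Gamma$, and we have not determined how $\nu/\Gamma$ depends on the spread of the spectrum. The leading constants for non-symmetric matrices also remain open.

\appendix

\section{Comparison with recent works}\label{app:compare}

\subsection{Comparison with Ganesh et al.\ (2021)}

We take the LSA-M family, the noise conditions (a) and (b), and the definition of sample complexity from \citet{ganesh}. Their proof bounds the error of the pair $(x_n,x_{n-1})$ at one prescribed time, starting from a specially chosen pair $(x_0,x_{-1})$. For non-symmetric $A$, it loses a factor that depends on the conditioning of the eigenbasis. Our lower bounds are on the sample complexity itself. They hold for almost every start at rest, and their leading constants do not involve the eigenbasis.

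\subsection{Comparison with rate--variance trade-offs}

For two-step methods with noise covariance $\sigma^2I$, \citet{mohammadi} prove that steady-state variance times settling time is at least $\sigma^2/(4\lambda_{\min}^2)$. We rederive this inequality in Appendix~\ref{app:two}. The critically damped tuning of SHB used there is the Robust Heavy Ball of \citet{vanscoy}. The factor of two in Theorem~\ref{thm:two} is thus implicit in these works. That theorem adds the finite-time statement and the exact dependence on $A$ and $\Sigma$, and it serves as the baseline for Theorem~\ref{thm:exact}. \citet{lee} obtain rate--variance trade-offs for SHB under random curvature. None of these works proves a lower bound for arbitrary memory.

\subsection{Comparison with complex-analytic approaches}

Viewing stabilization as avoidance of values is classical in control, as is the contrast between two plants and three \citep{vv,bgmr,blondel}. Our use of omitted values, and of a zero-free function when $q=2$, follows that tradition. \citet{wu} use gain margins to bound noiseless rates, and \citet{yarotsky} describes stationary methods by contours in the complex plane. In our setting a small error gives no direct control of the poles, because a method may have many slow modes of tiny amplitude. Lemma~\ref{lem:key} removes this difficulty by working with truncations.

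\section{Proof of Lemma~\ref{lem:key}}\label{app:lemma}

By \eqref{eq:bv},
\begin{equation}\label{eq:data}
|e_{j,n}|\le\delta\quad(N\le n<2N),\qquad
\Big(\sum_{k=1}^N|t_{j,k}|\Big)^2\le N\sum_{k=1}^N|t_{j,k}|^2\le|\lambda_j/\lambda_1|^2B .
\end{equation}
The definition of $e_{j,N}$ gives $p_j(1)=1$, and \eqref{eq:growth} is immediate from \eqref{eq:data}. Inequality \eqref{eq:decay} follows from Cauchy--Schwarz and $\sum_{k\ge1}e^{-2k\re s/N}\le N/(2\re s)$.

To prove \eqref{eq:unit}, let $\kappa=\lambda_j/\lambda_i$. The formal series
\[
U=1+(\kappa-1)(1-S_i)=\frac{1+\lambda_jH}{1+\lambda_iH},\qquad
V=1+(\kappa^{-1}-1)(1-S_j)=\frac{1+\lambda_iH}{1+\lambda_jH}
\]
satisfy $UV=1$. Their polynomial counterparts are $u=1+(\kappa-1)p_i$ and $v=1+(\kappa^{-1}-1)p_j$. Comparing coefficients shows that
\[
S_i=(1-z)\sum_{n\ge0}e_{i,n}z^n,\qquad 1-p_i=(1-z)\sum_{n<N}e_{i,n}z^n .
\]
With $Z_i=\sum_{n\ge N}e_{i,n}z^n$, it follows that $u-U=(\kappa-1)(1-z)Z_i$. Likewise, $v-V=(\kappa^{-1}-1)(1-z)Z_j$. Since $uv-1=(u-U)V+u(v-V)$, we obtain
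\begin{equation}\label{eq:identity}
\frac{uv-1}{1-z}=(\kappa-1)Z_iV+(\kappa^{-1}-1)Z_ju .
\end{equation}

Because $u(1)v(1)=1$, the left side of \eqref{eq:identity} is a polynomial of degree less than $2N$. The right side has no terms of degree less than $N$. So only the $N$ coefficients with degrees in $[N,2N)$ can be nonzero. They involve only $e_{i,n}$ and $e_{j,n}$ for $N\le n<2N$, together with the first $N$ coefficients of $V$ and $u$. By \eqref{eq:data}, each has modulus at most $C\delta(1+\sqrt B)$. Hence, for all $z\in\mathbb{C}$,
\[
|u(z)v(z)-1|\le C\delta(1+\sqrt B)\,N|1-z|\max(1,|z|)^{2N-1}.
\]
For $z=e^{-s/N}$ we have $N|1-z|\le|s|\max(1,|z|)$, and \eqref{eq:unit} follows. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

For each large integer $\tau$, we construct a method with
\begin{equation}\label{eq:goal}
\sum_{k\ge1}\|R_k\|^2\le\frac C\tau,\qquad \|R_0+\dots+R_n\|\le\psi(n/\tau),
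\end{equation}
where $\psi$ is bounded, nonincreasing and independent of $\tau$. Given this, \eqref{eq:decomp} and Assumption~\ref{A2}(b) yield
\[
\bE\|\tx_n\|^2\le\psi(n/\tau)^2\|\tx_0\|^2+\frac C\tau\Big(1+\max_{k<n}\bE\|\tx_k\|^2\Big).
\]
For $\tau\ge2C$, induction bounds all these errors by $2\psi(0)^2\|\tx_0\|^2+1$. Hence
\[
\bE\|\tx_n\|^2\le C\psi(n/\tau)^2+C/\tau .
\]
Take $\tau=\lceil2C/\epsilon\rceil$. The sample complexity is then at most $\lceil\tau t\rceil$ for any $t$ with $C\psi(t)^2\le\epsilon/2$.

\textbf{Case 1: SGD, any $q$.} Take $\alpha=1/\tau$, and let $X\succ0$ solve $A^TX+XA=I$. For some $c>0$ and all small $\alpha$,
\[
(I-\alpha A)^TX(I-\alpha A)=X-\alpha I+\alpha^2A^TXA\preceq(1-2c\alpha)X .
\]
Here $R_0+\dots+R_n=(I-\alpha A)^n$ and $R_k=-\alpha A(I-\alpha A)^{k-1}$ for $k\ge1$. So \eqref{eq:goal} holds with $\psi(t)=Ce^{-ct}$, and $t=O(\log(1/\epsilon))$ suffices. This also settles $q\ge3$.

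In the other two cases we take $H=\Psi(W)$, with $W$ from \eqref{eq:W} and $\Psi$ a real power series with $\Psi(0)=0$. We will arrange that
\[
F(w)=(I+\Psi(w)A)^{-1}=\sum_{i\ge0}F_iw^i
\]
is entire and $F(1)=0$. Then $R=\sum_iF_iW^i$. For $i\ge1$, the polynomial $W^i$ has degree $i\tau$, and its coefficients lie in $[0,1/\tau]$ and sum to $1$. Minkowski's inequality gives the first part of \eqref{eq:goal}. Since $\sum_iF_i=0$, the second part holds with $\psi(t)=\sum_{i>t}\|F_i\|$.

\textbf{Case 2: $q=1$.} Take $\Psi(w)=w/(\lambda_1(1-w))$. Then
\[
F(w)=(1-w)\big(I+w(A/\lambda_1-I)\big)^{-1}.
\]
As $A/\lambda_1-I$ is nilpotent, $F$ is a polynomial of degree at most $d$ with $F(1)=0$. Thus $t=d$ suffices.

\textbf{Case 3: $q=2$.} Let $\zeta=\Log(\lambda_2/\lambda_1)$ and
\[
\Psi(w)=\frac{e^{\zeta w}-1}{\lambda_2-\lambda_1e^{\zeta w}} .
\]
Either both eigenvalues are positive and $\zeta$ is real, or $\lambda_2=\bar\lambda_1$ and $\bar\zeta=-\zeta$. In both cases $\Psi(w)$ is real for small real $w$, so its coefficients are real. We have
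\[
F(w)=(\lambda_2-\lambda_1e^{\zeta w})\big[(\lambda_2I-A)+e^{\zeta w}(A-\lambda_1I)\big]^{-1}.
\]
The matrix in brackets has eigenvalues $\lambda_2-\lambda_1$ and $(\lambda_2-\lambda_1)e^{\zeta w}$. By Cramer's rule, $F$ is a Laurent polynomial in $e^{\zeta w}$, and $F(1)=0$. Hence $\|F_i\|\le C^{i+1}/i!$, and $t=O(\log(1/\epsilon)/\log\log(1/\epsilon))$ suffices. \qed

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}

Let $\lambda$ be a real eigenvalue, with the vector $w$ from Assumption~\ref{A3}. Put $a=\alpha\lambda$ and $\theta=\eta(1-\beta a)$. By \eqref{eq:lsam}, $w^\hh\tx_n$ obeys the recursion
\begin{equation}\label{eq:ar}
e_{n+1}=(1+\theta-a)e_n-\theta e_{n-1}
\end{equation}
with the additional forcing term $\alpha w^\hh M_{n+1}$. Let $(e_n)$ and $(\phi_n)$ be the solutions of \eqref{eq:ar} with $e_{-1}=e_0=1$ and with $\phi_{-1}=0$, $\phi_0=1$. Then
\[
w^\hh\tx_n=e_n\,w^\hh\tx_0+\alpha\sum_{k<n}\phi_k\,w^\hh M_{n-k}.
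\]
Let $\mu_\pm$ be the characteristic roots, and let $\rho=\max|\mu_\pm|$. They satisfy $\mu_+\mu_-=\theta$ and $(1-\mu_+)(1-\mu_-)=a$. Moreover,
\begin{equation}\label{eq:first}
e_n-\mu_+e_{n-1}=\mu_-^n(1-\mu_+).
\end{equation}
If $0<a<1$ and $0\le\theta<1$, then $\rho<1$, and the variance formula for a second-order autoregression reads
\begin{equation}\label{eq:V}
V(\lambda):=\alpha^2\sum_{k\ge0}\phi_k^2=\frac{\alpha}{2\lambda(1-\theta)}\Big(1-\frac{a}{2+2\theta}\Big)^{-1}.
\end{equation}

\subsection{Lower bounds}

Suppose the sample complexity $N$ is finite. Letting $n\to\infty$ gives $K\alpha^2\sum_k\phi_k^2\le\epsilon$. In particular $\alpha^2\le\epsilon/K$, so $a<1$ and $\theta\in[0,1]$ for small $\epsilon$. If $\theta=1$, the roots lie on the unit circle and the sum diverges. So \eqref{eq:V} applies, and
\begin{equation}\label{eq:r}
r:=\frac{a}{1-\theta}\le\frac{2\lambda^2\epsilon}{K}.
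\end{equation}
All error terms below are uniform in $\alpha,\beta,\eta$.

We claim that $1-\rho\le2r$. If the roots are real, then $0\le\mu_-\le\mu_+=\rho$ and $1-\theta\le1-\mu_-^2\le2(1-\mu_-)$. If they are not, then $a=|1-\mu_+|^2\ge(1-\rho)^2$ and $1-\theta=1-\rho^2\le2(1-\rho)$. The claim follows in both cases. For SGD, $1-\rho=r$.

Next, $|e_n|\le\delta=\sqrt{\epsilon/\Lambda}$ for all $n\ge N$. Put $k=\lceil1/\epsilon\rceil$ and $m=\lceil N/k\rceil$. We show that
\begin{equation}\label{eq:bias}
\rho^{N+2k}\le(2m+1)\delta .
\end{equation}
For real roots, \eqref{eq:first} gives $e_n\ge\rho^n$, which is enough. For roots $\rho e^{\pm\iu\omega}$, the numbers $c_i=\rho^{-ik}e_{ik}$ satisfy $c_{i-1}=2\cos(k\omega)c_i-c_{i+1}$. Therefore
\[
1=c_0=U_m(\cos k\omega)\,c_m-U_{m-1}(\cos k\omega)\,c_{m+1},
\]
where $U_m$ is the Chebyshev polynomial of the second kind. Since $|U_m|\le m+1$ on $[-1,1]$ and $N\le mk\le N+k$, this gives \eqref{eq:bias}.

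We may assume $N\le\epsilon^{-1}\log^2(1/\epsilon)$, so that $\log(2m+1)=O(\log\log(1/\epsilon))$. Take logarithms in \eqref{eq:bias} and use $1-\rho=O(\epsilon)$ to get
\begin{equation}\label{eq:Nrho}
N\ge\frac{1-o(1)}{2(1-\rho)}\log\frac1\epsilon .
\end{equation}
With $1-\rho\le2r$ and \eqref{eq:r}, this proves (i).

For (ii), let $r$ and $\rho$ refer to $\lambda_1$, and let $a_j$ and $\theta_j$ refer to $\lambda_j$. Then
\[
1-\theta_j=1-\theta_1+\eta\beta\alpha(\lambda_j-\lambda_1)\le(1-\theta_1)(1+r\lambda_j/\lambda_1).
\]
By \eqref{eq:V} and \eqref{eq:r}, the limiting error satisfies
\[
\epsilon\ge\sum_j\sigma_j^2V(\lambda_j)\ge(1-O(\epsilon))\,r\nu/2 .
\]
So $r\le(2+o(1))\epsilon/\nu$. Now \eqref{eq:Nrho} gives both lower bounds, using $1-\rho\le2r$ for LSA-M and $1-\rho=r$ for SGD.

\subsection{Upper bounds}

Fix $\gamma\in(0,1)$ and $\beta\in[0,1]$. Choose
\[
s=\frac{4(1-\gamma)\epsilon}{\nu},\qquad\alpha=\frac{s^2}{\lambda_1},\qquad\eta=\frac{(1-s)^2}{1-\beta s^2}\in[0,1].
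\]
Then $\theta_j\le\theta_1=(1-s)^2$ and $\theta_j=1-2s+O(s^2)$. By \eqref{eq:V}, the total variance is at most $(1-\gamma+o(1))\epsilon$ at all times.

For small $s$ we have $a_j\ge(1-\sqrt{\theta_j})^2$, with equality when $j=1$. So the roots for $\lambda_j$ are conjugate or equal, with $|\mu_\pm|\le1-s$ and $|1-\mu_\pm|=\sqrt{a_j}$. By \eqref{eq:first},
\[
|e_n|\le(1+n\sqrt{a_j})(1-s)^n\le(1+Cns)e^{-ns}.
\]
The squared bias is thus $o(\epsilon)$, uniformly over $n\ge\frac{1+\gamma}{2s}\log\frac1\epsilon$.

For SGD, take $\alpha=2(1-\gamma)\epsilon/(\lambda_1\nu)$. The variance obeys the same bound, and $|e_n|\le e^{-n\alpha\lambda_1}$. So $n\ge\frac{1+\gamma}{2\alpha\lambda_1}\log\frac1\epsilon$ suffices. Letting $\gamma\to0$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

For symmetric $A$, under Assumption~\ref{A2}(c), equation \eqref{eq:decomp} gives
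\begin{equation}\label{eq:exact}
\bE\|\tx_n\|^2=\sum_{j=1}^q\Big(e_{j,n}^2\|\Pi_j\tx_0\|^2+\frac{\sigma_j^2}{\lambda_j^2}\sum_{k=1}^nt_{j,k}^2\Big).
\end{equation}
For $r>1$, the function $G(s)=r^2/(\lambda_1s(s+2r))$ is admissible, and $J(G)=r\nu/4$. So $\Gamma\le\nu/4$. Positivity of $\Gamma$ follows from Theorem~\ref{thm:lower} and the upper bound below.

\subsection{Lower bound}

Take a sequence $\epsilon\to0$ along which $\epsilon N_\infty(\epsilon)/\log(1/\epsilon)\to c_*<\infty$. We show that $\Gamma\le4c_*$. Apply Lemma~\ref{lem:key} to optimal methods, with $N=N_\infty(\epsilon)$. Here $\ell\sim\frac12\log(1/\epsilon)$ and $B=O(\ell)$. Also $N/\ell\to\infty$ by Theorem~\ref{thm:lower}.

We use Montel's theorem in the following form. If a sequence of holomorphic functions on a domain omits two fixed finite values and is bounded at one point, then a subsequence converges locally uniformly to a holomorphic function.

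\textbf{Step 1: passing to a limit.} Let $\Omega=\{\re s>-1\}$. By \eqref{eq:unit},
\[
u_{ij}(\ell s/2)\,u_{ji}(\ell s/2)\to1
\]
locally uniformly on $\Omega$. So, on each compact subset, $f_i(\ell s/2)$ eventually omits the $q-1\ge2$ values $(1-\lambda_j/\lambda_i)^{-1}$, $j\ne i$. It equals $1$ at $s=0$. By Montel's theorem and a diagonal argument, along a subsequence $f_i(\ell s/2)\to T_i(s)$ locally uniformly on $\Omega$ for every $i$. The limits are real on the real axis and satisfy
\begin{equation}\label{eq:limit}
T_i(0)=1,\qquad\big(1+(\lambda_j/\lambda_i-1)T_i\big)\big(1+(\lambda_i/\lambda_j-1)T_j\big)=1 .
\end{equation}
By \eqref{eq:decay}, $|T_i(s)|\le C/\sqrt{\re s}$ for $\re s>0$, so $T_1\not\equiv1$. Thus $G=T_1/(\lambda_1(1-T_1))$ is meromorphic on $\Omega$ and has a pole at $0$. By \eqref{eq:limit}, $T_j=\lambda_jG/(1+\lambda_jG)$ for all $j$.

Fix $\omega_0>0$. Eventually $\ell\omega_0/(2N)\le\pi$, and then Parseval's identity gives
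\[
\frac1{2\pi}\int_{-\omega_0}^{\omega_0}\big|f_j(\iu\ell\omega/2)-e_{j,N}\,e^{-\iu\ell\omega/2}\big|^2d\omega\le\frac{2N}{\ell}\sum_{k=1}^Nt_{j,k}^2 .
\]
Multiply by $\sigma_j^2/\lambda_j^2$ and sum over $j$. By \eqref{eq:exact}, the resulting right side is at most $2N\epsilon/\ell$, which tends to $4c_*$. Letting $\epsilon\to0$ and then $\omega_0\to\infty$ gives $J(G)\le4c_*$. It remains to replace $G$ by an admissible function.

\textbf{Step 2: behaviour at infinity.} Fix $r\in(0,1)$ and let $\Omega_r=\{\re s\ge-r\}$. We claim that $T_j(s)\to0$ as $s\to\infty$ in $\Omega_r$. In view of the bound $C/\sqrt{\re s}$, it suffices to show that $T_j(\cdot+\iu\omega_n)\to0$ locally uniformly on $\Omega$ whenever $|\omega_n|\to\infty$.

These translates omit two fixed values by \eqref{eq:limit}, and they are bounded at $s=1$. So Montel's theorem applies to every subsequence. Since $T_j\in L^2(\iu\mathbb{R})$, each limit vanishes on the imaginary axis, and hence everywhere. This proves the claim.

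Consequently, $1/(1+\lambda_jG)=1-T_j$ is bounded on $\Omega_r$. Also, $G$ tends to $0$ at infinity in $\Omega_r$ and has finitely many poles there.

\textbf{Step 3: rational approximation.} Let $G_1$ be the sum of the principal parts of $G$ at these poles. It is a real rational function that vanishes at infinity. The difference $G_0=G-G_1$ is holomorphic on $\Omega_r$, tends to $0$ at infinity there, and lies in $L^2(\iu\mathbb{R})$.

The map $s\mapsto(s+r-1)/(s+r+1)$ sends $\Omega_r\cup\{\infty\}$ onto the closed unit disc. So $G_0$ can be approximated uniformly on $\Omega_r$ by real polynomials $G_2$ in this variable. For $0<\zeta\le1/2$, set
\[
\tilde G=G_1+\frac{G_2}{1+\zeta s},\qquad
\Delta=\tilde G-G=\frac{G_2-G_0}{1+\zeta s}-\frac{\zeta s}{1+\zeta s}\,G_0 .
\]
On $\Omega_r$, the factor $\zeta s/(1+\zeta s)$ is bounded by $3$ and tends to $0$ locally uniformly as $\zeta\to0$. Choosing first $\zeta$ and then $G_2$, we can make $\Delta$ arbitrarily small both uniformly on $\Omega_r$ and in $L^2(\iu\mathbb{R})$. Then
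\[
\frac1{1+\lambda_j\tilde G}=\frac{1-T_j}{1+\lambda_j\Delta(1-T_j)}
\]
is holomorphic on $\Omega_r$ and differs from $1-T_j$ by at most $C|\Delta|$. Hence $s\mapsto\tilde G(rs)$ is admissible, and its cost $J(\tilde G)/r$ is arbitrarily close to $J(G)/r$. Letting $r\to1$ gives $\Gamma\le J(G)\le4c_*$.

\subsection{Upper bound}

Fix an admissible $G=P/Q$, where $P$ and $Q$ are coprime real polynomials. Then $\deg P<\deg Q$ and $Q(0)=0$. The polynomials $\chi_j=Q+\lambda_jP$ are pairwise coprime, and all their zeros lie in $\{\re s<-1\}$. Put $D=2q\deg Q$.

Let $\tau$ and $L$ be positive integers, with $\tau$ and $L/\tau$ large. Constants below depend on neither. We regard functions of $s$ as functions of $z$ through
\[
s=\tau(1-z)/z,\qquad z=(1+s/\tau)^{-1}.
\]
With $W$ from \eqref{eq:W}, we have $sW=1-z^\tau$. Write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the $\ell^1$ and $\ell^2$ norms of the Taylor coefficients in $z$. If $\re s_0<0$, then for large $\tau$,
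\[
\Big\|\frac1{s-s_0}\Big\|_1=\frac{1}{\tau(1-|1+s_0/\tau|)}\le C .
\]
Since $\|\cdot\|_1$ is submultiplicative, partial fractions give $\|1/\chi_j\|_1+\|Q/\chi_j\|_1\le C$.

\textbf{Step 1: the delayed correction.} Let $Y(s)=\sum_{k<D}Y_ks^k$ be the Hermite interpolant that, for every $j$, agrees with
\[
\lambda_j^{-1}\chi_j\,z^{-L}W^{-D}
\]
at the zeros of $\chi_j^2$, counted with multiplicity. By conjugation symmetry, $Y$ is real.

Fix small closed discs around these zeros inside $\{\re s<-1\}$. On them, $|z^{-L}|\le e^{-L/\tau}$ for large $\tau$. Also, $W$ converges uniformly there to $(1-e^{-s})/s$, which does not vanish. The interpolation nodes are fixed, so Cauchy's estimates give $|Y_k|\le Ce^{-L/\tau}$. Define
\[
\xi=z^LW^DY=z^L\sum_{k<D}Y_k(1-z^\tau)^kW^{D-k}.
\]
This is a real polynomial in $z$ of degree at most $L+D\tau$. Since $\|W\|_1=1$ and $\|W\|_2=\tau^{-1/2}$, the functions $v_j=\lambda_j\xi/\chi_j$ satisfy
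\begin{equation}\label{eq:small}
\|v_j\|_1\le Ce^{-L/\tau},\qquad\|v_j\|_2\le Ce^{-L/\tau}\tau^{-1/2}.
\end{equation}
We use the stationary method $H=(P+\xi)/Q$. This is a real rational function of $z$ with $H(0)=0$. With $S_j^0=Q/\chi_j$, we have
\begin{equation}\label{eq:split}
S_j=\frac{S_j^0}{1+v_j}=S_j^0(1-v_j)+\frac{S_j^0v_j^2}{1+v_j}.
\end{equation}

\textbf{Step 2: the bias.} The first term on the right of \eqref{eq:split} equals $Q(\chi_j-\lambda_j\xi)/\chi_j^2$. The interpolation conditions cancel its poles at the zeros of $\chi_j$. The functions $Q/\chi_j$ and $Q/\chi_j^2$ are regular at $z=0$, where $s=\infty$, and at $z=\infty$, where $s=-\tau$. So this term is a polynomial in $z$ of degree at most $L+D\tau$. It vanishes at $z=1$ because $Q(0)=0$.

Now $e_{j,n}$ is the sum of the coefficients of $S_j$ up to degree $n$. For $n\ge L+D\tau$, the first term contributes nothing to it. By \eqref{eq:small}, the second term has $\ell^1$ norm at most $Ce^{-2L/\tau}$. Therefore
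\begin{equation}\label{eq:biasfinal}
|e_{j,n}|\le Ce^{-2L/\tau}\qquad(n\ge L+D\tau).
\end{equation}

\textbf{Step 3: the variance.} By Parseval's identity, as $\tau\to\infty$,
\[
\frac{\tau}{\lambda_j^2}\|1-S_j^0\|_2^2
=\frac1{2\pi}\int_{-\pi\tau}^{\pi\tau}\Big|\frac{P}{\chi_j}\big(\tau(e^{\iu\omega/\tau}-1)\big)\Big|^2d\omega
\to\frac1{2\pi}\int_{\mathbb{R}}\Big|\frac{P}{\chi_j}(\iu\omega)\Big|^2d\omega .
\]
Dominated convergence applies for two reasons. The integrand is bounded, because $\|S_j^0\|_1\le C$. It is also $O(\omega^{-2})$, because $\deg P<\deg\chi_j$ and $|\tau(e^{\iu\omega/\tau}-1)|\ge2|\omega|/\pi$.

By \eqref{eq:small}, $\|S_j-S_j^0\|_2\le Ce^{-L/\tau}\tau^{-1/2}$. Since $P/\chi_j=G/(1+\lambda_jG)$, equations \eqref{eq:exact} and \eqref{eq:biasfinal} give, as $\tau\to\infty$ and $L/\tau\to\infty$,
\[
\sup_{n\ge L+D\tau}\bE\|\tx_n\|^2\le Ce^{-4L/\tau}+\frac{J(G)+o(1)}{\tau}.
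\]
Fix $\gamma>0$, and take $\tau=\lceil(1+\gamma)J(G)/\epsilon\rceil$ and $L=\lceil(1+\gamma)\frac\tau4\log\frac1\epsilon\rceil$. The right side is then at most $\epsilon$ for all small $\epsilon$. Hence
\[
\limsup_{\epsilon\to0}\frac{\epsilon N_\infty(\epsilon)}{\log(1/\epsilon)}\le(1+\gamma)^2\,\frac{J(G)}4 .
\]
Letting $\gamma\to0$ and taking the infimum over $G$ completes the proof. \qed

\end{document}
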